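\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Learning to Detect an Odd Display of Drifting Dots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A restless multi-armed bandit is studied in which each arm displays $N$ indistinguishable Brownian dots on a torus of side $L$. The drift on one arm differs from the drift shared by the others. A learner who knows neither drift sees one snapshot of one display per time step, and must name the odd display with error probability at most $\epsilon$. This is the visual search task for which the odd Markov arm problem was introduced. For large displays, we determine the growth rate of the optimal expected stopping time in $\log(1/\epsilon)$, uniformly in $N$, and we find a phase transition in the dot density $N/L^2$. Below an explicit density, scanning the displays in turn is optimal, and is as fast as watching all of them at once with every dot labelled. As the density tends to infinity, however slowly, long fixations become optimal, and the rate is an explicit expression that does not involve $N$. Earlier rates for restless odd arms were given by Markov decision problems with no explicit solution, and only for finite state spaces.
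\end{abstract}

\section{Introduction}
We consider a learner who faces $K\ge3$ displays of moving dots. Every dot performs a Brownian motion, and the dots of a display have a common drift. The drift is $v_1$ on one display (the odd arm) and $v_2\ne v_1$ on the rest, and neither vector is known. At each time the learner looks at one display and sees where its dots are, but not which dot is which. The dots keep moving while the learner looks elsewhere, so the arms are \emph{restless}. We ask how long it takes to find the odd arm reliably, and how the learner should distribute its looks.

\subsection{Prior Works on Odd Arm Identification}
Odd arm identification is an instance of Chernoff's sequential design of experiments \cite{Ch}. Vaidhiyan et al.\ \cite{VAS,VS} used it to model visual search among static images, and obtained explicit dissimilarity indices for predicting search times. Karthik and Sundaresan \cite{KS} found the corresponding index for finite-state Markov arms that are \emph{rested}, that is, frozen while unobserved.

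The same authors later treated finite-state restless arms for a learner with a trembling hand, first with known laws \cite{KS2} and then, under further regularity assumptions, with unknown laws \cite{KS3}. Karthik et al.\ \cite{KTMT} treat restless best arm identification with a cap on the delays between looks. In these works the rate is an optimum over the policies of a Markov decision problem whose state lists the delay and last observation of every arm. Degenne and Serr\'e \cite{DS} obtain optimal rates for general bandit identification problems by sampling in blocks, as we also do.

\subsection{Prior Works on Unlabelled Point Patterns}
Barlow and Tripathy \cite{BT} argued that uncertainty about the correspondence between dots limits the perception of motion. Chertkov et al.\ \cite{CKKVZ} wrote the likelihood of two snapshots as a permanent and approximated it by belief propagation. The loss of Fisher information caused by unknown correspondence is studied in \cite{HJS}, the posterior law and entropy of the correspondence in \cite{FWY,Corr}, and minimax estimation from unlabelled snapshots in \cite{Near}.

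Closest to our dense phase is the work on the broken sample problem \cite{BH,JWX,HLP} and on permutation mixtures \cite{HN}. The Gaussian limits for such permanents concern a fixed kernel, which here means $N\to\infty$ with $L$ fixed. We need to let $L\to\infty$ at any speed relative to the density. The spectral gap of the kernel then vanishes, and the number of relevant Fourier modes may be almost as large as $N$.

\subsection{Our Motivation to Study Drifting Dots}
The stated purpose of \cite{KS} was to prepare an analysis of search experiments with drifting dots, and the rested model was adopted as a tractable substitute. The experiments themselves lie outside the results above, because their state space is a continuum of high dimension. Moreover, comparing theory with behaviour calls for a formula in terms of the quantities that the experimenter controls. To our knowledge, no such formula has been available, nor has it been known whether the rested substitute gives the right answer. We show that it does for dense displays, and that it overestimates the search time by a factor between $2.9$ and $4$ for sparse ones.

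\subsection{Contributions}
Let $\Delta=|v_1-v_2|$, $\kappa=(K-2)/(K-1)$ and $\rho=N/L^2$. We say that the rate is $D$ when the optimal expected time grows as $\log(1/\epsilon)/D$.
\begin{enumerate}
\item For large displays of any density, we show that a periodic schedule which ignores the last observed snapshots attains the optimal rate. We need neither a trembling hand nor a cap on delays.
\item Below an explicit density, the rate is $\kappa N\Delta^2/2$, with a relative error exponentially small in $L$. Round-robin scanning attains it.
\item When $L\to\infty$ and $\rho\to\infty$ in any manner, the rate is asymptotic to $G(\Delta)L^2$, where
\begin{equation}\label{eq:G}
G(\Delta)=\max_{0\le\lambda\le1}\ \min_{0\le r\le\Delta}\big\{\lambda g(r)+\kappa(1-\lambda)g(\Delta-r)\big\},\qquad
g(r)=\sum_{n\ge1}\frac{1-e^{-r^2/4n}}{4\pi n}.
\end{equation}
Long fixations attain it. The main step is the exact relative entropy per unit area between two dense unlabelled patterns with different drifts.
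\end{enumerate}

\subsection{Organisation}
Section \ref{sec:not} describes the model. Sections \ref{sec:lb} and \ref{sec:ach} give a lower bound and a policy, and Section \ref{sec:info} evaluates the quantities that appear in them. Section \ref{sec:main} contains the main result, Section \ref{sec:proofs} the remaining proofs, and Section \ref{sec:sum} a summary.

\section{Notations and Preliminaries}\label{sec:not}
The drifts lie in a known closed disc $\mathcal V\subset\R^2$ of diameter $b$. A \emph{configuration} is a triple $C=(h,v_1,v_2)$ with $v_1\ne v_2$. Under $C$, arm $a$ has drift $v(a)=v_1$ if $a=h$, and $v(a)=v_2$ otherwise. We write $\Alt(h)$ for the compact set of triples $C'=(h',v_1',v_2')$ with $h'\ne h$, where $v_1'=v_2'$ is allowed.

Let $\T=\R^2/L\Z^2$, with $L>\max\{1,b\}$. At time $n$, dot $i$ of arm $a$ is at
\[
X^a_i(n)=X^a_i(0)+nv(a)+\xi^a_i(n)\in\T,\qquad 1\le i\le N.
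\]
The initial positions are uniform, the $\xi_i^a$ are standard planar Brownian motions, and all are independent. Thus the unit of length is the diffusion length of one time step. At time $n\ge1$, a policy $\pi$ chooses an arm $A_n$, using its past observations and independent randomness, and sees the unordered set of its dots. It stops at a time $\tau$ and names an arm.

Let $\Pi(\epsilon)$ be the set of policies that, under every configuration, stop and name the odd arm with probability at least $1-\epsilon$. For the true configuration $C$, put
\[
T(\epsilon)=\inf_{\pi\in\Pi(\epsilon)}\E^\pi[\tau\,|\,C],\qquad
D^-=\liminf_{\epsilon\downarrow0}\frac{\log(1/\epsilon)}{T(\epsilon)},\qquad
D^+=\limsup_{\epsilon\downarrow0}\frac{\log(1/\epsilon)}{T(\epsilon)}.
\]

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$ on $\R^2$, and let $k_t(z)=L^2\sum_{m\in\Z^2}\varphi_t(z+Lm)$. If the dots start at $x\in\T^N$ and diffuse for time $t$ without drift, the new snapshot has density
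\[
\Lambda_t(x,y)=\frac1{N!}\per\big[k_t(y_j-x_i)\big]_{i,j\le N}
\]
with respect to the uniform law. With drift $v$, the density is $\Lambda_t(x+tv,y)$, where every dot is translated. Define
\[
F_{t,s}(x)=D\big(\Lambda_t(x,\cdot)\,\|\,\Lambda_t(x+s,\cdot)\big),\qquad J(t,s)=\E F_{t,s}(X).
\]
Here and below, $X$ is uniform on $\T^N$. If an arm was last seen $d$ steps ago in state $x$, a new look carries information $F_{d,du}(x)$ against a change of drift by $u$. Revealing the labels can only increase this, so
\begin{equation}\label{eq:lab}
F_{t,s}(x)\le N|s|^2/2t.
\end{equation}
For fixed $N$ and $L$, the kernels $k_t$, $t\ge1$, are uniformly bounded above and away from zero. Hence the $F_{t,s}$ are uniformly bounded for $t\ge1$, and every arm satisfies Doeblin's condition.

A \emph{schedule} is a finite word $\omega$ of arms, of length $|\omega|$. A \emph{pair} of $\omega$ consists of two successive occurrences of the same arm, and its delay is the distance between them. Let $n_\omega(a,d)$ be the number of pairs of arm $a$ with delay $d$, divided by $|\omega|$. Define
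\begin{align*}
I(\omega,C,C')&=\sum_{a,d}n_\omega(a,d)\,J\big(d,\,d(v'(a)-v(a))\big),\qquad
D^*=\sup_\omega\min_{C'\in\Alt(h)}I(\omega,C,C'),\\
\Gamma&=\sup_{|u|\le b}\E\sup_{d\ge1}\big(F_{d,du}(X)-J(d,du)\big)^+.
\end{align*}
The symbol $\lesssim$ denotes inequality up to a constant factor, and $c$ is a positive constant that may change from line to line.

\section{The Lower Bound}\label{sec:lb}
The next proposition bounds the expected stopping time from below by bounding the rate from above.

\begin{prop}\label{p:lb}
For all $N$ and $L$, we have $D^+\le\min\{D^*+K\Gamma,\ \kappa N\Delta^2/2\}$.
\end{prop}

The proof starts from the change of measure inequality used in \cite{KCG,KS}. A learner may prefer arms whose last snapshot happened to be unusually informative, and $K\Gamma$ bounds the gain from doing so. The second bound holds even for a learner who sees all displays at all times, with labels. See Section \ref{s:p1}.

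\section{Achievability}\label{sec:ach}
Our policy estimates the configuration and then tries to confirm the estimate, in the manner of Kiefer and Sacks \cite{KiSa}.

\subsection{The Test Statistic}
Suppose that an estimate $\hat C=(\hat h,\hat v_1,\hat v_2)$ has been fixed, and that a schedule has since been played $k$ times. Put
\[
M_k=\min_{C'\in\Alt(\hat h)}\sum\log\frac{\Lambda_d(x+d\hat v(a),y)}{\Lambda_d(x+dv'(a),y)}.
\]
The sum runs over the pairs within each play. For each pair, $a$ is its arm, $d$ its delay, and $x,y$ its two snapshots.

\subsection{The Policy $\pi^\star(\epsilon,p)$}
For a snapshot $x$ and a coordinate $j\in\{1,2\}$, let $\hat x_j=N^{-1/2}\sum_i e^{2\pi\mathrm ix_{ij}/L}$. For consecutive snapshots $x,y$ of arm $a$,
\begin{equation}\label{eq:mom}
\E\big[\hat y_j\overline{\hat x_j}\big]=e^{-2\pi^2/L^2}e^{2\pi\mathrm iv(a)_j/L}.
\end{equation}
These two means determine $v(a)$, since $L>b$.

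Fix an integer $p\ge2K$. The policy runs rounds $q=q_0+1,q_0+2,\dots$, where $q_0=\lceil\log(1/\epsilon)\rceil$. Round $q$ is as follows.
\begin{enumerate}
\item Look at each arm $\lceil\sqrt q\rceil+1$ times in succession. Let $\hat C$ be a triple, possibly with $\hat v_1=\hat v_2$, whose means \eqref{eq:mom} are closest to the empirical averages.
\item Among the schedules of length at most $p$, choose $\omega$ to maximise $\min_{C'\in\Alt(\hat h)}I(\omega,\hat C,C')$.
\item Play $\omega$ up to $q^2$ times. As soon as $M_k\ge q$, stop and name $\hat h$.
\end{enumerate}

\subsection{Performance of $\pi^\star(\epsilon,p)$}
Let $D_p^*$ be defined as $D^*$, but with $|\omega|\le p$. Then $D_p^*\uparrow D^*$.

\begin{prop}\label{p:ach}
We have $\pi^\star(\epsilon,p)\in\Pi(\epsilon)$. Under every configuration, $D^*_p>0$ and this policy satisfies
\[
\limsup_{\epsilon\downarrow0}\frac{\E[\tau\,|\,C]}{\log(1/\epsilon)}\le\frac1{D_p^*}.
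\]
Consequently $D^-\ge D^*$.
\end{prop}

The proof is in Section \ref{s:p2}.

\section{The Information in Two Snapshots}\label{sec:info}
It remains to evaluate $J$ and $\Gamma$, and this is the main task. At low density, almost nothing is lost in \eqref{eq:lab}.

\begin{prop}\label{p:sparse}
Fix $t,s_0>0$ and $\rho_1<[4\pi e(2t+s_0^2)]^{-1}$. Uniformly over $\rho\le\rho_1$ and $|s|\le s_0$,
\[
0\le N|s|^2/2t-J(t,s)\lesssim Ne^{-cL}.
\]
\end{prop}

The reason is that a wrong correspondence changes the total displacement of the dots only if one of its cycles winds around the torus. The role of winding is familiar from the theory of superfluids \cite{PC}. We bound the winding cycles by a fractional moment, as is done for planted matchings \cite{SSZ}. See Section \ref{s:p3}.

At high density, the limit is described by
\begin{equation}\label{eq:gt}
g_t(s)=\int_{\R^2}\frac{1-\cos(q\cdot s)}{e^{t|q|^2}-1}\,\frac{dq}{(2\pi)^2}=\sum_{n\ge1}\frac{1-e^{-|s|^2/4nt}}{4\pi nt}.
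\end{equation}
The second form follows by expanding the integrand as a geometric series.

\begin{prop}\label{p:dense}
Fix $t>0$. If $L\to\infty$ and $\rho\to\infty$, then $\E|F_{t,s}(X)-g_t(s)L^2|=o(L^2)$, uniformly for bounded $s$.
\end{prop}

A linear statistic gives the lower bound. For the upper bound, we cut both $X$ and $X+s$ into local groups of exactly equal sizes. The relative entropy of one group is asymptotically at most a quadratic form. The mean of that form is an effective resistance, which we can compute. See Section \ref{s:p4}.

The last proposition says that reacting to the observed snapshots gains a negligible amount.

\begin{prop}\label{p:gamma}
If $L\to\infty$ and $\rho$ stays bounded away from zero, then $\Gamma=o(L^2)$ and $\liminf D^*/L^2>0$.
\end{prop}

For each fixed delay, this is a concentration statement. Long delays need a separate bound that is uniform in $N$. See Section \ref{s:p5}.

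\section{The Main Result}\label{sec:main}
\begin{thrm}\label{t:main}
Fix $K\ge3$, $b>0$ and a configuration $C$. For all $N$ and $L$, we have $D^*\le D^-\le D^+$, and the policies $\pi^\star(\epsilon,p)$ attain the rate $D^*$ as $p\to\infty$. The following hold as $L\to\infty$.
\begin{enumerate}
\item[(i)] (All densities.) $D^+/D^*\to1$, uniformly in $N\ge1$.
\item[(ii)] (Sparse displays.) If $\rho\le\rho_1<\rho_0:=[4\pi eK(2+Kb^2)]^{-1}$, then each of $D^*,D^-,D^+$ equals
\[
\frac{K-2}{K-1}\cdot\frac{N\Delta^2}{2}\,\big(1-O(e^{-cL})\big).
\]
Round-robin schedules attain this value.
\item[(iii)] (Dense displays.) If $\rho\to\infty$, then each of $D^*,D^-,D^+$ equals $(G(\Delta)+o(1))L^2$, with $G$ as in \eqref{eq:G}. Schedules made of one long run on each arm attain this value.
\end{enumerate}
\end{thrm}

\begin{IEEEproof}
The first assertion follows from Proposition \ref{p:ach}. Write $u_a=v'(a)-v(a)$.

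(ii) Let $\omega$ repeat the word $1,\dots,K$ many times, so that $n_\omega(a,K)\to1/K$. Proposition \ref{p:sparse}, with $t=K$ and $s_0=Kb$, gives
\[
D^*\ge\frac N2\min_{C'\in\Alt(h)}\sum_a|u_a|^2-O(Ne^{-cL}).
\]
The minimising $C'$ has $v_1'=v_2$, and so
\begin{equation}\label{eq:min}
\min_{C'\in\Alt(h)}\sum_a|u_a|^2=\min_w\big\{|w-v_1|^2+(K-2)|w-v_2|^2\big\}=\kappa\Delta^2.
\end{equation}
Proposition \ref{p:lb} gives the matching upper bound.

(iii) Since $1-e^{-dz}\le d(1-e^{-z})$, formula \eqref{eq:gt} yields $g_d(du)\le g_1(u)=g(|u|)$ for every $d\ge1$. Use Proposition \ref{p:dense} for $d\le d_0$. For $d>d_0$, use the bound $J(d,du)\lesssim L^2/\sqrt d$ from Lemma \ref{l:long} below. Letting $d_0\to\infty$, we get
\[
J(d,du)\le(g(|u|)+o(1))L^2\quad\text{uniformly in }d\ge1,\ |u|\le b.
\]
Given $\omega$, let $\lambda$ be its share of looks at $h$, and let $h'$ be the most frequent of the other arms. The remaining arms have total share at most $\kappa(1-\lambda)$. Taking $C'=(h',v_2,w)$, with $w$ on the segment $[v_1,v_2]$, shows that $D^*\le(G(\Delta)+o(1))L^2$.

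Conversely, take long runs, with share $\lambda$ on $h$ and equal shares elsewhere. By Proposition \ref{p:dense} with $t=1$,
\[
D^*\ge L^2\min_w\big\{\lambda g(|w-v_1|)+\kappa(1-\lambda)g(|w-v_2|)\big\}-o(L^2).
\]
As $g$ is increasing, the minimum is attained on the segment. Hence $D^*=(G(\Delta)+o(1))L^2$. Propositions \ref{p:lb} and \ref{p:gamma} give $D^+\le D^*+o(L^2)$.

(i) It suffices to treat sequences along which $\rho$ converges in $[0,\infty]$. If the limit is zero, use (ii). Otherwise use Propositions \ref{p:lb} and \ref{p:gamma}.
\end{IEEEproof}

\begin{remark}
As a function of $\rho$, the quantity $\limsup_{L\to\infty}D^+/L^2$ is linear on $(0,\rho_0)$ and tends to $G(\Delta)$ at infinity. It therefore fails to be analytic at some finite density.
\end{remark}

\begin{remark}
Each strategy is poor in the other phase. Long runs use only the delay $1$, as in the rested model. For sparse displays they yield, to leading order,
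\[
\frac N2\max_\lambda\min_r\big\{\lambda r^2+\kappa(1-\lambda)(\Delta-r)^2\big\}=\frac{\kappa N\Delta^2}{2(1+\sqrt\kappa)^2},
\]
which falls short by the factor $(1+\sqrt\kappa)^2\in(2.9,4)$. For dense displays, round robin yields at most $g(\Delta)/K$ per unit area, as one sees by taking $w=v_2$. On the other hand, $\lambda=\kappa/(1+\kappa)$ gives $G(\Delta)\ge g(\Delta/2)/3\ge g(\Delta)/12$.
\end{remark}

\begin{remark}
As $r\to0$, we have $g(r)\sim\pi r^2/96$. Comparing with \eqref{eq:lab}, a very dense display at low contrast is worth $\pi/48$ labelled dots per unit area.
\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{p:lb}}\label{s:p1}
In this subsection and the next, constants may depend on everything except $\epsilon$, the round and the policy $\pi$ being bounded. We use the following standard fact.

(D) Suppose that a Markov chain $(Z_n)$ satisfies Doeblin's condition, and that $H$ is bounded with stationary mean zero. Then Poisson's equation has a bounded solution. So, from any initial state, $\sum_{n\le m}H(Z_n)$ is a martingale with bounded increments plus a bounded remainder.

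Let $\epsilon<1/2$, and let $\pi\in\Pi(\epsilon)$ have $\E\tau<\infty$ under $C$. Take $C'\in\Alt(h)$ and put $u_a=v'(a)-v(a)$. The first snapshot of each arm is uniform under both $C$ and $C'$. For any later look $n$, let $d_n$ be its delay and $x_n$ the previous snapshot of the same arm. The chain rule and data processing, applied to the event that $h$ is named, give
\begin{equation}\label{eq:com}
(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}\le\E\sum_{n\le\tau}F_{d_n,\,d_nu_{A_n}}(x_n).
\end{equation}
This holds when $v_1'\ne v_2'$, and extends to all of $\Alt(h)$ by dominated convergence.

The delays of one arm sum to at most $\tau$. By \eqref{eq:lab}, the right side of \eqref{eq:com} is therefore at most $\frac N2\sum_a|u_a|^2\,\E\tau$. With \eqref{eq:min}, this gives $D^+\le\kappa N\Delta^2/2$.

Next, let $H_u(x)=\sup_d(F_{d,du}(x)-J(d,du))^+$, and let $N_{a,d}$ count the pairs of arm $a$ and delay $d$ in the word $A_1\cdots A_\tau$. Each snapshot serves as $x_n$ at most once. So the right side of \eqref{eq:com} is at most
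\[
\sum_{a,d}\E N_{a,d}\,J(d,du_a)+\sum_a\E\sum_{n\le\tau}H_{u_a}(X^a(n)).
\]
By (D) and optional stopping, the second term is at most $K\Gamma\,\E\tau+O(1)$, uniformly in $C'$.

For the first term, concatenate independent copies of $A_1\cdots A_\tau$, and count only the pairs lying within a copy. By the law of large numbers, their frequencies converge in $\ell^1$ to $\E N_{a,d}/\E\tau$. Since $J$ is bounded and nonnegative, the minimum of the first term over $C'$ is at most $D^*\E\tau$. Thus the left side of \eqref{eq:com} is at most $(D^*+K\Gamma)\E\tau+O(1)$. Let $\epsilon\downarrow0$. \qed

\subsection{Proof of Proposition \ref{p:ach}}\label{s:p2}
Suppose that $\hat h\ne h$ in round $q$. Then $C\in\Alt(\hat h)$, so $e^{M_k}$ is at most the product of the likelihood ratios of $\hat C$ to $C$. Under $C$, this product is a nonnegative martingale of mean one. By Ville's inequality, the round ends in an error with probability at most $e^{-q}$. These probabilities sum to less than $\epsilon$.

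Under any $C'\in\Alt(h)$, arm $h$ has the same drift as some other arm. Hence some arm has $|v'(a)-v(a)|\ge\Delta/2$, and the schedule $1,1,2,2,\dots,K,K$ gives
\begin{equation}\label{eq:floor}
D_p^*\ge\frac1{2K}\min_{\Delta/2\le|s|\le b}J(1,s).
\end{equation}
The right side is positive by \eqref{eq:mom} and continuity.

Fix $0<\eta<D_p^*/2$, and condition on the entire past at the start of round $q$. By (D) and Azuma's inequality, $\hat C$ lies in any given neighbourhood of $C$, with $\hat h=h$, except with probability $O(e^{-c\sqrt q})$. One play contributes to the sum in $M_k$ a bounded term, Lipschitz in $C'$, whose stationary mean is
\[
|\omega|\big[I(\omega,C,C')-I(\omega,C,\hat C)\big].
\]
There are finitely many schedules, and $I$ is continuous. So this mean is at least $|\omega|(D_p^*-\eta)$ for all $C'\in\Alt(h)$, if the neighbourhood is small enough.

Apply (D) and Azuma's inequality to the chain of plays, on a finite net of $\Alt(h)$. Except with probability $O(e^{-c\sqrt q})$, the policy stops within $q/(D_p^*-2\eta)+O(\sqrt q)$ looks of the start of the round. A round never takes more than $O(q^2)$ looks. Therefore
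\[
\E\tau\le\frac{q_0+1}{D_p^*-2\eta}+O(\sqrt{q_0+1})+\sum_{q>q_0}O\big(q^2e^{-c\sqrt q}\big).
\]
In particular $\tau<\infty$ almost surely. Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. \qed

\subsection{Proof of Proposition \ref{p:sparse}}\label{s:p3}
Fix lifts of the $X_i$ to $\R^2$, and let $Y_i=X_i+\xi_i$ with $\xi_i\sim\mathcal N(0,tI)$. For a permutation $\sigma$ and vectors $m_i\in\Z^2$, put $\delta_i=X_i-X_{\sigma(i)}+Lm_i$. By a \emph{cycle} $\gamma$ we mean a cycle of $\sigma$ together with its $m_i$. Expanding the permanent gives
\[
\Lambda_t(X+s,Y)=\frac{L^{2N}}{N!}\,Z(s)\prod_i\varphi_t(\xi_i-s),\qquad
Z(s)=\sum_{\sigma,m}\prod_\gamma w_s(\gamma),\qquad
w_s(\gamma)=\prod_{i\in\gamma}e^{(s-\xi_i)\cdot\delta_i/t-|\delta_i|^2/2t}.
\]
The sum $\sum_{i\in\gamma}\delta_i$ lies in $L\Z^2$. Say that $\gamma$ \emph{winds} if this sum is nonzero. If $\gamma$ does not wind, then $w_s(\gamma)$ does not depend on $s$.

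Let $Z_0$ be the part of $Z$ that has no winding cycle, so that $Z(0)\ge Z_0$. Replacing the winding cycles of any term by fixed points with $\delta_i=0$ produces a term of $Z_0$. Hence $Z(s)\le Z_0\prod_{\gamma\text{ winds}}(1+w_s(\gamma))$. Since $\log(1+w)\le w^\alpha/\alpha$ for $0<\alpha<1$,
\begin{equation}\label{eq:cyc}
\frac{N|s|^2}{2t}-J(t,s)=\E\log\frac{Z(s)}{Z(0)}\le\frac1\alpha\,\E\sum_{\gamma\text{ winds}}w_s(\gamma)^\alpha.
\end{equation}
Averaging $w_s(\gamma)^\alpha$ over $\xi$ gives $\prod_{i\in\gamma}\beta\psi(\delta_i)$. Here $\psi$ is the Gaussian density with mean $s/(1-\alpha)$ and covariance $tI/(\alpha(1-\alpha))$, and
\[
\beta=\frac{2\pi t}{\alpha(1-\alpha)}\exp\frac{\alpha|s|^2}{2t(1-\alpha)}.
\]
Choose $\alpha/(1-\alpha)=(1+s_0^2/2t)^{-1}$. Then $\beta\le4\pi e(2t+s_0^2)$, so $\rho\beta$ stays below a constant less than one.

There are at most $N^n$ cycles of indices of length $n$. Fix one, and fix its total winding. Averaging over $X$ and summing over the $m_i$ integrates $n-1$ of the $\delta_i$ against $L^{-2}d\delta$ on $\R^2$. So the right side of \eqref{eq:cyc} is at most
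\[
\frac{N\beta}{\alpha}\sum_{n\ge1}(\rho\beta)^{n-1}\sum_{m\ne0}\psi^{*n}(Lm).
\]
The inner sum is $O(1)$ for all $n$. It is $O(e^{-cL})$ when $ns_0/(1-\alpha)\le L/2$. For larger $n$, the geometric factors sum to $O(e^{-cL})$. \qed

\subsection{Proof of Proposition \ref{p:dense}}\label{s:p4}
Throughout, $t$ is fixed, $\varphi=\varphi_t$, $\xi\sim\mathcal N(0,tI)$ and $Pf(z)=\E f(z+\xi)$. For $B\subset\R^2$ and a signed measure $\nu$ of total mass zero, define
\[
\mathcal E_B(f)=\int_B\Var f(z+\xi)\,dz,\qquad
\|\nu\|_B=\sup\{\nu(Pf): f\text{ bounded},\ \mathcal E_B(f)\le1\}.
\]
Being dual to a quadratic form, $\|\cdot\|_B$ is a Hilbertian seminorm. It decreases as $B$ grows. We first prove four lemmas.

The first is a known form of the van der Waerden bound, proved by Egorychev and Falikman: an $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$. See \cite{Gu}.

\begin{lemma}\label{l:vdw}
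Let $W$ be a positive $n\times n$ matrix. There is $f\in\R^n$ such that, for every doubly stochastic $S$,
\[
-\log\frac{\per W}{n!}\le\sum_jf_j-\sum_i\log\Big(\frac1n\sum_jW_{ij}e^{f_j}\Big)\le\sum_{i,j}S_{ij}\log\frac{nS_{ij}}{W_{ij}}.
\]
\end{lemma}
\begin{IEEEproof}
By Sinkhorn's theorem \cite{Si}, $W_{ij}=n\alpha_ie^{-f_j}S^0_{ij}$ for some doubly stochastic $S^0$. The middle expression equals $\sum f_j-\sum\log\alpha_i$. The first inequality is the van der Waerden bound for $S^0$. The second is $\sum S_{ij}\log(S_{ij}/S^0_{ij})\ge0$.
\end{IEEEproof}

The second lemma evaluates the effective resistance $\|\delta_z-\delta_{z'}\|_B^2$, where $\delta_z$ is the unit mass at $z$. For a square $B$, let $B^+$ be the square obtained by moving each side outwards by $1$.

\begin{lemma}\label{l:res}
(a) If $B$ is a square of side $R\ge2$ and $z,z'\in B^+$, then $\|\delta_z-\delta_{z'}\|_B^2\lesssim\min\{|z-z'|^2,\log R\}$.

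(b) $\lim_{R\to\infty}\|\delta_0-\delta_s\|^2_{[-R,R]^2}\le2g_t(s)$.
\end{lemma}
\begin{IEEEproof}
(a) Let $\mathcal E_B(f)\le1$. Cauchy--Schwarz with weight $\varphi(\cdot-x)$ gives $|\nabla Pf(z)|^2\lesssim\Var f(x+\xi)$ whenever $|z-x|\le3$. Integrating over such $x\in B$ shows that $|\nabla Pf|$ is bounded both in $L^\infty(B^+)$ and in $L^2(B^+)$. The first bound follows. For the second, integrate along the segments from $z$ to a uniform point of $B^+$. This shows that $Pf(z)$ differs from its average over $B^+$ by at most a constant times $\int_{B^+}|\nabla Pf(y)|\,|y-z|^{-1}dy$. Splitting at $|y-z|=1$ and using Cauchy--Schwarz bounds this by $O(\sqrt{\log R})$.

(b) Take near-maximisers $f_R$ with $Pf_R(0)=0$. By (a), for each fixed square $B$ and all large $R$,
\[
\int_BP(f_R^2)\lesssim1+\int_B|z|^2dz.
\]
So a subsequence converges weakly in every $L^2((1_B*\varphi)\,dy)$, to a function $f$ obeying the same bound. In particular, $f$ is integrable against Schwartz functions. Also $\mathcal E_{\R^2}(f)\le1$, $\nabla Pf\in L^2(\R^2)$, and $Pf_R\to Pf$ pointwise.

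Let $w_n=\sum_{k<n}P^{2k}(\varphi-\varphi(\cdot-s))$. The polar form of $\mathcal E_{\R^2}$ is $\mathcal E(f,w)=\int f\,(w-P^2w)$. Telescoping gives
\[
Pf(0)-Pf(s)=\mathcal E(f,w_n)+P^{2n+1}f(0)-P^{2n+1}f(s).
\]
By Plancherel's theorem, $\mathcal E_{\R^2}(w_n)\le2g_t(s)$, so the first term is at most $\sqrt{2g_t(s)}$. The remaining difference is at most $|s|\,\|\varphi_{2nt}\|_2\|\nabla Pf\|_2$, which tends to zero.
\end{IEEEproof}

The third lemma compares two permutation mixtures with nearly the same mean. The Gaussian representation and the bound on elementary symmetric polynomials in its proof are adapted from Han and Niles-Weed \cite{HN}.

\begin{lemma}\label{l:mix}
Let $p_1,\dots,p_n$ be probability densities with average $m$. Put $a_i=p_i/m-1$ and
\[
\mathcal L(y)=\frac{\per[p_i(y_j)]}{n!\prod_jm(y_j)}.
\]
Suppose that, in $L^2(m)$, we have $\max_i\|a_i\|\le A$ and $\|\frac1n\sum a_i\otimes a_i\|_{\rm op}\le1-\eta$.

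(a) $\|\mathcal L\|_{L^2(m^{\otimes n})}$ is bounded in terms of $A$ and $\eta$.

(b) Define $\tilde a_i$ and $\tilde{\mathcal L}$ from other densities $\tilde p_i$, with the same $m$. Let $n\to\infty$ with $A$ and $\eta$ fixed. If $\max\|\tilde a_i\|=O(1)$, $\sum\|a_i-\tilde a_i\|=o(n)$ and $\|\sum\tilde a_i\|=o(\sqrt n)$, then $\|\mathcal L-\tilde{\mathcal L}\|_{L^2(m^{\otimes n})}\to0$.
\end{lemma}
\begin{IEEEproof}
Let $(\gamma_i,\tilde\gamma_i)$ be jointly circular complex Gaussian, with covariance equal to the Gram matrix of $(a_i,\tilde a_i)$. Let $e_r$ be the $r$th elementary symmetric polynomial, and let $(n)_r=n!/(n-r)!$. We have
\[
\mathcal L(y)=\sum_{U\subset[n]}\frac1{(n)_{|U|}}\sum_{\iota:U\hookrightarrow[n]}\ \prod_{j\in U}a_{\iota(j)}(y_j),
\]
and terms with different $U$ are orthogonal. Wick's formula therefore gives
\begin{equation}\label{eq:wick}
\|\mathcal L\|^2=\sum_{r\le n}\frac{\E|e_r(\gamma)|^2}{(n)_r},\qquad
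\|\mathcal L-\tilde{\mathcal L}\|^2=\sum_{r\le n}\frac{\E|e_r(\gamma)-e_r(\tilde\gamma)|^2}{(n)_r}.
\end{equation}
Put $\mathcal S=(\sum|\gamma_i|^2+|\sum\gamma_i|^2)/n$. By the AM--GM inequality, $\prod|1+z\gamma_i|^2\le e(1+|z|^2\mathcal S)^n$ for all complex $z$. Cauchy's estimate and Stirling's formula then give
\[
|e_r(\gamma)|^2\le\frac{e\,n^n\,\mathcal S^r}{r^r(n-r)^{n-r}}\lesssim\sqrt{r+1}\binom nr\mathcal S^r.
\]
Moreover, $\sum_rz^r\E\mathcal S^r/r!=\det(I-zT)^{-1}$, where $T=\frac1n(\sum a_i\otimes a_i+(\sum a_i)^{\otimes2})$. The operator $T$ has bounded trace and norm at most $1-\eta/2$. For large $n$, so does its analogue for the $\tilde a_i$. Taking $z=1+\eta/2$ shows that the $r$th terms in \eqref{eq:wick} are $O(\sqrt{r+1}\,z^{-r})$. This proves (a).

For (b), it remains to treat each fixed $r$. By Newton's identities, $n^{-r/2}e_r(\gamma)$ is a fixed polynomial in the power sums $n^{-k/2}\sum\gamma_i^k$. These sums, and those of $\tilde\gamma$, are bounded in every $L^p$. Their differences tend to zero in every $L^p$: by hypothesis for $k=1,2$, and because both sums tend to zero for $k\ge3$.
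\end{IEEEproof}

The fourth lemma treats one group of dots in the plane. Fix a square $B$ of side at least $2$. For $x,x'\in(B^+)^n$, put
\[
Q_x(y)=\frac{\per[\varphi(y_j-x_i)]}{n!},\qquad \nu=\sum_i(\delta_{x_i}-\delta_{x_i'}),\qquad \Theta=n^{-1/2}\|\nu\|_*,
\]
where $\|\cdot\|_*$ is the dual norm of the Sobolev space $H^2(B^+)$. Unit masses have bounded norm $\|\cdot\|_*$.

\begin{lemma}\label{l:box}
(a) $D(Q_x\|Q_{x'})\lesssim(1+\Theta)^3$, with a constant depending only on $B$ and $t$.

(b) Suppose that $n\to\infty$, $\Theta=O(1)$, and the empirical law of $x$ converges to the uniform law on $B$. Then
\[
D(Q_x\|Q_{x'})\le\frac{|B|}{2n}\|\nu\|_B^2+o(1).
\]
\end{lemma}
\begin{IEEEproof}
Let $p_i=\varphi(\cdot-x_i)$ and $p_i'=\varphi(\cdot-x_i')$, with averages $m$ and $m'$. Write $\Phi(y)$ for a function $Ae^{A|y|}$, where the constant $A$ may change from line to line. All these densities lie between $\varphi/\Phi$ and $\varphi\Phi$. The function $\chi_n=\sqrt n(m-m')$ satisfies $|\chi_n|+|\nabla\chi_n|\le\Theta\varphi\Phi$.

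The densities $\varphi(\cdot-z)$, $z\in B^+$, have a common component of some mass $\eta>0$. Removing it and applying Jensen's inequality shows that, for every law $\mu$ on $B^+$,
\begin{equation}\label{eq:gap}
\Var_\mu(Pf)\le(1-\eta)\int f^2\,(\mu*\varphi).
\end{equation}
Thus the $p_i$ satisfy the hypotheses of Lemma \ref{l:mix}.

(a) Let $Y_j\sim p_j$ be independent, and let $Z=\log(Q_x/Q_{x'})(Y)$. We prove the stronger bound
\begin{equation}\label{eq:ui}
\|Z^+\|_2\lesssim(1+\Theta)^3.
\end{equation}
With $W_{ij}=p_i'(Y_j)/m'(Y_j)$, we have
\[
Z=\log\mathcal L(Y)+\sum_j\log\frac{m(Y_j)}{m'(Y_j)}-\log\frac{\per W}{n!}.
\]
By Lemma \ref{l:mix}(a), $\E\mathcal L(Y)=O(1)$, so the positive part of the first term is bounded in $L^2$. The second term has mean $nD(m\|m')\lesssim\Theta^2$ and variance $O(\Theta^2)$.

For the third term, note that every column of $W$ has average one. Each row average $r_i$ is an average of independent terms with bounded moments, and $\E r_i=\int p_i'm/m'=1+O(\Theta/\sqrt n)$. So $\|r_i-1\|_p\lesssim(1+\Theta)/\sqrt n$ for each $p$. Let $U=\{j:|Y_j|\le1\}$, and put
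\[
S_{ij}=\frac{W_{ij}}n+(1-r_i)\frac{1_U(j)}{|U|}.
\]
All row and column sums of $S$ are one, and $W_{ij}$ is bounded below for $j\in U$. Choose small constants $c$ and $c'$. On the event that $|U|\ge cn$ and $\max|1-r_i|\le c'$, the matrix $S$ is nonnegative, and Lemma \ref{l:vdw} gives
\[
-\log\frac{\per W}{n!}\le\sum_{i,j}\frac{(S_{ij}-W_{ij}/n)^2}{W_{ij}/n}\lesssim\sum_i(1-r_i)^2.
\]
The last sum has $L^2$ norm $O((1+\Theta)^2)$. By Chernoff's bound and Markov's inequality with $p=10$, the event fails with probability $O((1+\Theta)^{10}n^{-4})$. In all cases $|Z|\lesssim\sum_j(1+|Y_j|)$, so $\|Z\|_4\lesssim n$. H\"older's inequality now gives \eqref{eq:ui}.

(b) Let $\mu$ be uniform on $B$, and let $m_\infty=\mu*\varphi$. The empirical law of $x'$ also converges to $\mu$, so we may order $x'$ such that $\sum|x_i-x_i'|=o(n)$. Passing to a subsequence, we may assume that $\chi_n\to\chi$ pointwise, with $\int\chi=0$.

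Consider the positive self-adjoint operator on $L^2(m_\infty)$ given by
\[
\mathcal Af(y)=\frac1{m_\infty(y)}\int\varphi(y-z)Pf(z)\,\mu(dz).
\]
By \eqref{eq:gap}, it has norm at most $1-\eta$ on functions of mean zero. So there is an $f$ with $f-\mathcal Af=\chi/m_\infty$. Since $|\mathcal Af|\le\sup_B|Pf|<\infty$, we have $|f|\le\Phi$.

Let $f_n$ be $f/\sqrt n$ truncated to $[-1,1]$. Define the tilted densities $\tilde p_i=p_i'e^{f_n}/Pe^{f_n}(x_i')$. Taylor expansion gives
\[
\tilde p_i=p_i'+n^{-1/2}p_i'\,(f-Pf(x_i'))+O(\varphi\Phi/n).
\]
Their average $\tilde m$ therefore satisfies $\sqrt n(\tilde m-m')\to m_\infty(f-\mathcal Af)=\chi$. Hence $\sqrt n(\tilde m-m)\to0$ pointwise, dominated by $\varphi\Phi$. The hypotheses of Lemma \ref{l:mix}(b) follow. Consequently the total variation distance between $Q_x$ and $\tilde Q=\per[\tilde p_i(y_j)]/n!$ tends to zero.

Now write
\[
Z=\log\frac{Q_x(Y)}{\tilde Q(Y)}+Z',\qquad Z'=\sum_jf_n(Y_j)-\sum_i\log Pe^{f_n}(x_i').
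\]
The variable $Z'$ has bounded variance. A second-order expansion shows that its mean is bounded, and that
\[
\E Z'=\nu(Pf_n)-\frac n{2|B|}\mathcal E_B(f_n)+o(1)\le\frac{|B|}{2n}\|\nu\|_B^2+o(1).
\]
The term $\log(Q_x/\tilde Q)(Y)$ tends to zero in probability. By \eqref{eq:ui}, its positive part is bounded in $L^2$. So its mean is at most $o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:dense}]
It suffices to treat sequences along which $s$ converges. Since $g_t$ is continuous, we write $g_t(s)$ also for its limit. We show that $J(t,s)\ge g_t(s)L^2-o(L^2)$ and that $\E(F_{t,s}(X)-g_t(s)L^2)^+=o(L^2)$. Together, these imply the proposition.

\subsubsection{The Lower Bound}
For bounded $f$ on $\T$, the Donsker--Varadhan inequality for the statistic $\sum_jf(y_j)$ reads
\begin{equation}\label{eq:dv}
F_{t,s}(x)\ge\sum_i\big[Pf(x_i)-\log Pe^f(x_i+s)\big].
\end{equation}
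Take $w$ smooth and compactly supported with $\int w=0$, and put $f=\rho^{-1}\sum_jw(\cdot-X_j)$. Given $X_i$ and $\xi$, the variable $\sqrt\rho\,f(X_i+s+\xi)$ is a bounded term plus a sum of independent, centred, bounded terms with bounded total variance. So all its exponential moments are bounded. Replacing $\log Pe^f$ by $Pf+\frac12\Var f$ in \eqref{eq:dv} therefore costs $O(N\rho^{-3/2})=o(L^2)$ in expectation. Cross terms have mean zero because $\int w=0$. This leaves
\[
J(t,s)\ge L^2\big[Pw(0)-Pw(s)-\tfrac12\mathcal E_{\R^2}(w)-o(1)\big].
\]
Such $w$ are dense in $L^2(\R^2)$. The form $\mathcal E_{\R^2}$ has Fourier multiplier $1-e^{-t|q|^2}$. Maximising over each frequency gives the supremum $g_t(s)$.

\subsubsection{Groups of Equal Size}
By reflection, assume that $s=(s_1,s_2)$ has nonnegative coordinates. Fix $R\ge2\sup|s|+2$, and tile $\T$ by boxes of side $R'=L/\lfloor L/R\rfloor$. Note that $R'\to R$. Let $\mathcal G_\square$ be the set of dots of $X$ in the box $\square$. We construct a second partition, with the same sizes, in two steps.

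In each row of boxes, order the dots cyclically by first coordinate. Each $\mathcal G_\square$ is then an interval. Shift these intervals back by $\lfloor\rho R's_1\rfloor$ places, to get sets $\mathcal G'_\square$. Next, for each column of boxes, order the union of its sets $\mathcal G'_\square$ cyclically by second coordinate. Shift these intervals back by $\lfloor\rho R's_2\rfloor$ places, to get sets $\mathcal G''_\square$.

Lift the points $(X_i)_{i\in\mathcal G_\square}$ and $(X_i+s)_{i\in\mathcal G''_\square}$ to the plane, as close to $\square$ as possible, and call them $x$ and $x'$. Put $D_\square=D(Q_x\|Q_{x'})$. Projecting to $\T$ and merging the groups is a form of data processing, so
\begin{equation}\label{eq:split}
F_{t,s}(X)\le\sum_\square D_\square.
\end{equation}

Let $B$ be the square of side $R$ concentric with $\square$, and let $o$ be its centre. Let $E$ be the event that every axis-parallel rectangle in the $5\times5$ block of boxes around $\square$ has a dot count within $\rho^{2/3}$ of its mean. Bernstein's inequality on a fine grid gives $\mathbb P(E^c)=O(\rho^{-10})$. On $E$, the shifts move the edges of $\square$ back by $s_1+o(1)$ and $s_2+o(1)$. So $x$ and $x'$ lie in $B^+$.

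On $E$, we also bound the number $\Xi$ of dots in which $\mathcal G''_\square$ differs from $\{i:X_i+s\in\square\}$. At each vertical edge, the first step misplaces $|k-\lfloor\E k\rfloor|$ dots, where $k$ is the count in the $s_1\times R'$ rectangle behind that edge. At each horizontal edge, the second step makes the analogous error for an $R'\times s_2$ rectangle, plus at most the errors of the first step. Only $\square$ and the box below it are involved. So $\Xi$ is at most twice a sum of six such terms. Thus, for each $p$,
\begin{equation}\label{eq:xi}
\|\Xi1_E\|_p\lesssim\sqrt{\rho R},
\end{equation}
with a constant that does not depend on $R$.

A shift reaches beyond $j$ boxes only if $j$ consecutive boxes hold fewer than $\rho R'|s|$ dots. This has probability at most $e^{-cj}$. So the diameter of $x\cup x'$ has bounded moments. Revealing labels gives $D_\square\le|\mathcal G_\square|\operatorname{diam}(x\cup x')^2/2t$. Hence $\E[D_\square1_{E^c}]\to0$.

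\subsubsection{The Final Steps}
For $z\in\T$, put
\[
\zeta_\square(z)=1_\square(z)(\delta_z-\delta_o)-1_\square(z+s)(\delta_{z+s}-\delta_o).
\]
Then $\E\zeta_\square(X_i)=0$. The measure $\nu$ of the group equals $\sum_i\zeta_\square(X_i)$ plus $\Xi$ terms of the form $\pm(\delta_z-\delta_o)$. By \eqref{eq:xi} and Rosenthal's inequality in Hilbert space, $\Theta1_E$ has bounded moments of all orders. By Lemma \ref{l:res}(a), so does $\rho^{-1/2}\|\nu\|_B1_E$.

In probability, $|\mathcal G_\square|/\rho\to|B|$ and the empirical law of $x$ converges to the uniform law on $B$. Lemma \ref{l:box}(b) shows that $(D_\square-\|\nu\|_B^2/2\rho)^+1_E\to0$ in probability. By Lemma \ref{l:box}(a), the convergence also holds in mean. Put
\[
V=\frac1{2\rho}\sum_\square\Big\|\sum_i\zeta_\square(X_i)\Big\|_B^2.
\]
All boxes have the same law. So \eqref{eq:split}, \eqref{eq:xi} and Lemma \ref{l:res}(a) give, for $0<\eta<1$,
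\begin{equation}\label{eq:FV}
\limsup L^{-2}\,\E\big(F_{t,s}(X)-(1+\eta)V\big)^+\lesssim\frac{\log R}{\eta R}.
\end{equation}

We have $\E V=\frac12\sum_\square\int\|\zeta_\square(z)\|_B^2\,dz$. For $z\in B$ at distance at least $\sqrt R$ from its boundary, Lemma \ref{l:res} bounds the integrand in the limit by $2g_t(s)+o_R(1)$. Here $o_R(1)\to0$ as $R\to\infty$. The rest of the support has area $O(R^{3/2})$, and there the integrand is $O(\log R)$. Hence $\limsup\E V/L^2\le g_t(s)+o_R(1)$.

Finally, $V=\rho^{-1}\sum_{i,j}H(X_i,X_j)$. For fixed $R$, the kernel $H$ is bounded, has bounded range, and has mean zero in each argument. So $\Var V=O(\rho^{-2}(N+N^2/L^2))=O(L^2)$. Letting $R\to\infty$ and then $\eta\downarrow0$ in \eqref{eq:FV} completes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{p:gamma}}\label{s:p5}
The first lemma controls long delays. Its proof combines the control formulation of entropic transport \cite{Le} with heat smoothing and an explicit flux, as in the approach of \cite{AST} to random matching.

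\begin{lemma}\label{l:long}
If $N\ge7\max\{1,L^2/t\}$, then, with an absolute constant,
\[
\|F_{t,s}(X)\|_4\lesssim\frac{L^2}t\Big(1+\frac{|s|}{\sqrt t}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $Y_i=X_i+\xi_i$ with $\xi_i\sim\mathcal N(0,tI)$. By Jensen's inequality, it suffices to bound the $L^4$ norms of the positive parts of $\log\Lambda_t(X,Y)$ and $-\log\Lambda_t(X+s,Y)$.

The mean of $\Lambda_t(X,Y)$ equals the second moment of $\Lambda_t$ at independent uniform arguments. By \cite{BH} (see also \cite[Theorem 1]{JWX}), this is the coefficient of $z^N$ in $\prod_q(1-z\lambda_q^2)^{-1}$, where the $\lambda_q$ are the singular values of the kernel. Here $\lambda_q=e^{-t|q|^2/2}$ for $q\in(2\pi/L)\Z^2$. So $\E\Lambda_t(X,Y)\le e^H$, where
\[
H=\sum_{n\ge1}\frac1n\sum_{q\ne0}e^{-nt|q|^2}\lesssim\frac{L^2}te^{-t/L^2}.
\]
For $t\le L^2$, Markov's inequality gives $\|\log^+\Lambda_t\|_4\lesssim H+1\lesssim L^2/t$. For $t\ge L^2$, the inequality $(\log^+z)^4\lesssim(z-1)^2/z$ gives $\|\log^+\Lambda_t\|_4^4\lesssim e^H-1\lesssim(L^2/t)^4$.

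For the other term, put $x_i=X_i+s$. Write $Y_i=x_i+\eta_i$ on $\T$, with $\eta_i\in\R^2$ as short as possible. Integrals over $\T$ are now taken against the uniform law. Let $k=k_{t/3}$, $m_0=\frac1N\sum k(\cdot-x_i)$ and $m_1=\frac1N\sum k(\cdot-Y_i)$. With $f$ from Lemma \ref{l:vdw}, put
\[
u(r,z)=\log\frac1N\sum_jk_{t-r}(Y_j-z)e^{f_j},\qquad\text{so that}\qquad \partial_ru=-\tfrac12\nabla^2u-\tfrac12|\nabla u|^2.
\]
Two applications of Jensen's inequality give
\[
\sum_iu(0,x_i)\ge N\int m_0\,u(t/3,\cdot),\qquad
N\int m_1\,u(2t/3,\cdot)\ge N\int m_1\log m_1+\sum_jf_j\ge\sum_jf_j.
\]
Let $m$ interpolate linearly from $m_0$ at $r=t/3$ to $m_1$ at $r=2t/3$. Define
\[
V(z)=\frac1N\sum_i\eta_i\int_0^1k(z-x_i-\theta\eta_i)\,d\theta-\E\eta_1,\qquad \mathbf j=\frac3tV+\frac12\nabla m.
\]
Subtracting the constant $\E\eta_1$ centres $V$ without changing its divergence, which is $m_0-m_1$. Hence $\partial_rm=\frac12\nabla^2m-\dv\mathbf j$, and
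\[
\frac d{dr}\int mu=\int\Big(\mathbf j\cdot\nabla u-\frac m2|\nabla u|^2\Big)\le\int\frac{|\mathbf j|^2}{2m}.
\]
Together with Lemma \ref{l:vdw}, this yields
\begin{equation}\label{eq:flux}
-\log\Lambda_t(X+s,Y)\le N\int_{t/3}^{2t/3}\int\frac{|\mathbf j|^2}{2m}\,dr.
\end{equation}

Let $\vartheta=\min\{t,L^2\}$. Each summand of $V(z)$ has length equal to the integral of $k$ along a segment of length at most $L$. It is therefore $O(L^2/\sqrt\vartheta)$. Its mean length is $\E|\eta_1|\lesssim\sqrt\vartheta(1+|s|/\sqrt t)$. The centred summands $t\nabla k$ of $t\nabla m_0$ and $t\nabla m_1$ obey the same two bounds. Since $N\ge L^2/\vartheta$, Rosenthal's inequality gives
\begin{equation}\label{eq:j}
\|t\,\mathbf j(z)\|_{16}^2\lesssim\frac{L^2}N\Big(1+\frac{|s|}{\sqrt t}\Big).
\end{equation}

We claim that $\|1/m(z)\|_8\lesssim1$. By convexity, it suffices to treat $m_0$, which has the same law as $m_1$. If $t\ge L^2$, then $k\ge1/2$. Otherwise, convexity shows that $\E m_0(z)^{-8}$ is nonincreasing in $N$, so we may take $N=\lceil7L^2/t\rceil$. Let $\ell$ be the distance from $z$ to the nearest $x_i$. Then $m_0(z)^{-8}\lesssim e^{12\ell^2/t}$, while $\mathbb P(\ell>y)\le e^{-2Ny^2/L^2}\le e^{-14y^2/t}$. This proves the claim. The lemma follows from \eqref{eq:flux} and \eqref{eq:j}, by the inequalities of Minkowski and H\"older.
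\end{IEEEproof}

The second lemma gives concentration at finite densities.

\begin{lemma}\label{l:var}
Fix $t$. If $L\to\infty$ and $\rho$ converges in $(0,\infty)$, then $\Var F_{t,s}(X)\lesssim L^{10/3}\log^2L$, uniformly for bounded $s$.
\end{lemma}
\begin{IEEEproof}
Let the $x_i$ be uniform, and let $y_i=x_i+\eta_i$ with $\eta_i\sim\mathcal N(-s,tI)$, all independent. Put $p=k_t/L^2$ and $U=\log\per[p(y_j-x_i)]$. The variable $F_{t,s}(X)$ is a conditional mean of the difference of two such variables, one with $s=0$. So it suffices to bound $\Var U$.

Up to constant factors, $p(z)$ equals $e^{-|z|_\T^2/2t}$, where $|\cdot|_\T$ is the torus distance. Let $\langle\cdot\rangle$ denote the average over permutations with weights $w(\sigma)=\prod p(y_{\sigma(i)}-x_i)$. Let $\ell_i=|y_{\sigma(i)}-x_i|_\T$ be the edge lengths.

Let $U_i$ be $U$ with row and column $i$ deleted. Then $U-U_i=\log p(\eta_i)-\log\langle1_{\sigma(i)=i}\rangle$. Let $\sigma'$ be obtained from $\sigma$ by removing $i$ from its cycle and making it a fixed point. This map is $N$-to-one, so
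\[
N\langle1_{\sigma(i)=i}\rangle=\langle w(\sigma')/w(\sigma)\rangle\ge\exp\langle\log(w(\sigma')/w(\sigma))\rangle.
\]
The new edges have lengths at most $|\eta_i|$ and $\ell_{\sigma^{-1}(i)}+|\eta_i|+\ell_i$. Therefore
\[
|U-U_i|\lesssim\log N+|\eta_i|^2+\langle\ell_i^2+\ell_{\sigma^{-1}(i)}^2\rangle.
\]
The Efron--Stein inequality now gives
\begin{equation}\label{eq:es}
\Var U\lesssim N\log^2N+\E\Big\langle\sum_i\ell_i^4\Big\rangle.
\end{equation}

Put $\ell_0=L^{2/3}$. Except with probability $O(L^{-10})$, we have $\sum|\eta_i|^2\le L^2\log L$, and every ball of radius $\ell_0/10$ contains more than $L$ of the $x_i$. Work on this event. Comparing with the identity permutation, and using $N!\le e^{O(L^2\log L)}$, we find that the permutations with $\sum\ell_i^2>L^2\log^2L$ have total probability at most $e^{-L^2}$.

Consider any other $\sigma$ that has an edge of length $\ell\ge\ell_0$. Fewer than $L$ of its edges are longer than $\ell_0/10$. So some $x_j$ within $\ell_0/10$ of the midpoint of the long edge has $\ell_j\le\ell_0/10$. Exchanging the ends of these two edges gives lengths at most $0.7\ell$ and $0.6\ell$. This multiplies the weight by at least $e^{c\ell_0^2}$, and the map is at most $N^2$-to-one. So these permutations have total probability at most $N^2e^{-c\ell_0^2}$.

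For all remaining $\sigma$, we have $\sum\ell_i^4\le\ell_0^2L^2\log^2L$. In every case $\sum\ell_i^4\le NL^4$. Substituting in \eqref{eq:es} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:gamma}]
We may assume that $\rho$ converges in $(0,\infty]$. For every $d_0$,
\[
\Gamma\le\sup_{|u|\le b}\Big\{\sum_{d\le d_0}\E|F_{d,du}(X)-J(d,du)|+\Big(\sum_{d>d_0}\|F_{d,du}(X)\|_4^4\Big)^{1/4}\Big\}.
\]
The first sum is $o(L^2)$, by Lemma \ref{l:var} or Proposition \ref{p:dense}. For $d_0\ge7/\inf\rho$, Lemma \ref{l:long} gives $\|F_{d,du}(X)\|_4\lesssim L^2/\sqrt d$ in the second sum. So the second term is $O(L^2d_0^{-1/4})$. Letting $d_0\to\infty$ gives $\Gamma=o(L^2)$.

By \eqref{eq:floor}, it remains to show that $\liminf J(1,s)/L^2>0$ when $s$ tends to a nonzero limit. If $\rho\to\infty$, this follows from Proposition \ref{p:dense}. Otherwise, use \eqref{eq:dv} with $t=1$ and $f=\theta\sum_jw(\cdot-X_j)$. Choose $w$ as there, with $Pw(0)>Pw(s)$ at the limiting $s$. Since $\log Pe^f-Pf\le P(f^2e^{|f|})$ and $\rho$ is bounded,
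\[
J(1,s)\ge N\big[\theta(Pw(0)-Pw(s))-O(\theta^2)\big].
\]
A small fixed $\theta>0$ completes the proof.
\end{IEEEproof}

\section{Summary}\label{sec:sum}
We determined the optimal rate of search for an odd display of drifting dots, for large displays and unknown drifts. At every density, the learner can ignore the last snapshots when deciding where to look. For sparse displays it should scan, and it then loses nothing by seeing one unlabelled display at a time. For dense displays it should fixate, and the rate takes the max--min form found for rested arms in \cite{KS}, with the explicit divergence $g$.

Our model assumes periodic boundaries, a known diffusivity and a known bound on the drifts. The policy evaluates permanents, and we make no claim of computational efficiency. At intermediate densities, the rate is given by the variational formula for $D^*$, for which we have no closed form. The exact density at which the sparse formula first fails remains open.

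\end{document}
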